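# A Sharp Index Bound for the Multipliers of the Exterior Point Method in Degenerate $C^{1,1}$ Optimization

Claude

*Autonomous unpublished manuscript*

We study the exterior point penalty method for a $C^{1,1}$ problem at a feasible limit point near which the rank of the active constraint gradients rises by $r$. Suppose that the penalty functions are minimized over a fixed neighborhood of this point. For equality constraints, and with no constraint qualification, we show that every limit of the normalized multiplier estimates has the following property: some generalized Hessian of its Lagrangian has at most $\max\{r-1,0\}$ negative eigenvalues on the null space of the active gradients. The same holds with inequality constraints if the limit is strictly complementary. We deduce that a Karush–Kuhn–Tucker multiplier with this property exists at every calm local minimizer. The case $r=1$ proves the conjecture of Andreani, Martínez and Schuverdt for $C^{1,1}$ data. The bound is attained for every $r$.

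## 1. Introduction

A function is $C^{1,1}$ if its gradient is locally Lipschitz. Second-order conditions for problems with such data were developed by Hiriart-Urruty *et al.* [8]; see [2] for recent work. Yang [15] proved that limit points of the exterior point method satisfy them, provided that the active constraint gradients are linearly independent.

Without linear independence, the Hessian of the Lagrangian at a minimizer may have negative eigenvalues on the null space of the active gradients for every multiplier. The question is then how many must be allowed. For $C^2$ data, Arutyunov [4] bounded their number by the corank of the active Jacobian, and this was lowered by one in the abnormal case in [5].

Andreani, Martínez and Schuverdt [3] considered instead the amount $r$ by which the rank of the Jacobian rises near the minimizer. This can be much smaller than the corank. Under the Mangasarian–Fromovitz condition they showed that some multiplier gives no negative eigenvalue when $r=0$, and they conjectured the same for $r=1$. After partial results [6], Mascarenhas [11] proved the conjecture, and it has recently been extended beyond the Mangasarian–Fromovitz condition [17]. These results concern twice differentiable data and assert that a suitable multiplier exists. The proof in [11] rests on the algebraic structure of the constraint Hessians and on Yuan's lemma [16] for two quadratic forms. A $C^{1,1}$ problem need not have a quadratic model to which such arguments apply.

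Our purpose is to show that the unmodified exterior point method selects multipliers with at most $(r-1)_+=\max\{r-1,0\}$ negative eigenvalues, for every $r$ and for $C^{1,1}$ data. No constraint qualification is needed, and the conclusion holds for every limit of the multiplier estimates. There are two requirements:

- Each penalty function is minimized over a fixed neighborhood of the limit point.
- Along the iterates, the slack in the active inequalities is at most a constant times the constraint violation. This is automatic for equality constraints and for strictly complementary limits.

Examples show that neither requirement can be omitted and that the bound is sharp. As a consequence we obtain a necessary condition at all calm local minimizers, with no complementarity assumption. We do not treat the cost of solving the penalty problems.

The bound $r$ follows by taking limits of Hessians at the iterates, but the bound $r-1$ cannot be obtained in that way. We prove it by a counting argument. If it failed, infinitely many iterates would each produce a cycle in one fixed open set with finite-dimensional homology. The rank bound supplies closed differential forms which show that arbitrarily many of these cycles are independent.

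Several ingredients are borrowed. Multipliers and index bounds are derived by penalization in [12] and [4]. Agrachev [1] used homology to study the index of families of quadratic forms. Our perturbation to a point of twice differentiability is the device of Jensen [9].

The paper is arranged as follows. Section 2 collects properties of the generalized Hessian. Section 3 gives an example of the difficulty and two topological tools. In Section 4 we state a general convergence theorem, apply it to the exterior point method and to necessary conditions, and prove sharpness. Section 5 contains the proof of the convergence theorem.

## 2. The Index of a Generalized Hessian

We write $|\cdot|$ for the Euclidean norm, $B_R$ for the open ball of radius $R$ about the origin, and $G'(x)$ for the Jacobian of a map $G$. Matrices carry the operator norm.

The *index* $\operatorname{ind}(M;V)$ of a symmetric matrix $M$ on a subspace $V$ is the largest dimension of a subspace of $V$ on which $M$ is negative definite. When $V$ is not mentioned, it is the whole space. Each set $\{M:\operatorname{ind}(M;V)\le s\}$ is closed.

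The generalized Hessian $\partial^2u(x)$ of a $C^{1,1}$ function $u$ is the convex hull of all limits of Hessians $\nabla^2u(x_k)$ with $x_k\to x$. We use the following standard facts; see [7, 8].

1. The set $\partial^2u(x)$ is nonempty, compact and convex. The mapping $\partial^2u$ is locally bounded and upper semicontinuous. For real $\alpha,\beta$,
$$\partial^2(\alpha u+\beta v)(x)\subseteq\alpha\,\partial^2u(x)+\beta\,\partial^2v(x).$$

2. Let $u_k$ be linear combinations of finitely many fixed $C^{1,1}$ functions, with coefficients converging to those of $u$. If $x_k\to x$ and $M_k\in\partial^2u_k(x_k)$, then $\{M_k\}$ is bounded and its cluster points lie in $\partial^2u(x)$. This follows from Property 1.

3. If $\nabla^2u$ lies almost everywhere on a ball in a compact convex set $\mathcal H$, then on any smaller concentric ball the Hessians of all sufficiently fine mollifications of $u$ lie in $\mathcal H$.

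**Proposition 2.1.** *Let $u$ and $G$ be $C^{1,1}$, and let $x$ be a local minimizer of $u+\kappa|G-G(x)|^2$. Then $\nabla u(x)=0$, and some $M\in\partial^2u(x)$ is positive semidefinite on $\ker G'(x)$.*

*Proof.* The first assertion is clear. Adding $|\cdot-x|^4$ makes the minimum strict. Mollifications of the resulting function therefore have local minimizers tending to $x$, at which their Hessians are positive semidefinite.

The almost everywhere defined Hessian of $\kappa|G-G(x)|^2+|\cdot-x|^4$ has the limit $2\kappa G'(x)^TG'(x)$ at $x$. By Properties 1 and 3, the positive semidefinite Hessians just found have a cluster point $M+2\kappa G'(x)^TG'(x)$ with $M\in\partial^2u(x)$. ∎

## 3. Sublevel Sets and Maps of Bounded Rank

We begin with an example in which the matrix we seek is not a limit of Hessians at the iterates.

**Example 3.1.** Minimize $-x^2$ on $\mathbb R$ subject to
$$h(x)=x^2(\cos\log|x|,\ \sin\log|x|)=0,$$
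where $h(0)=0$. The data are $C^{1,1}$, and the rank of $h'$ rises by one near the solution $0$. The penalty function is $-x^2+\rho|h(x)|^2=-x^2+\rho x^4$. For $\rho_k=e^{4\pi k}/2$ it has the global minimizer $x_k=e^{-2\pi k}$, with multiplier estimate $2\rho_kh(x_k)=(1,0)$. The corresponding Lagrangian satisfies
$$L(x)=x^2(\cos\log|x|-1),\qquad L''(x)=\cos\log|x|-3\sin\log|x|-2.$$
Thus $L''(x_k)=-1$ for every $k$. Nevertheless $\partial^2L(0)=[-2-\sqrt{10},-2+\sqrt{10}]$ contains positive numbers. They come from points between the iterates.

The next two results will let us detect such matrices in any dimension. All chains are smooth singular chains with real coefficients. On open sets they compute singular homology [10, Chapter 18].

We use the following fact from Morse theory [13, Section 3]. Let $w$ be smooth, let $c_0<c_1$ be regular values, and let $w^{-1}[c_0,c_1]$ be compact. If all critical points in this set are nondegenerate and have index at least $d\ge1$, then
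$$H_{d-1}(\{w\le c_1\},\{w\le c_0\})=0.\tag{3.1}$$

**Proposition 3.1.** *Let $u$ be $C^{1,1}$ on $B_{4R}$, with $\nabla^2u\in\mathcal H$ almost everywhere, where $\mathcal H$ is a compact convex set of matrices of index at least $d\ge1$. Put $N=\{x\in B_{2R}:u(x)<0\}$. For every $(d-1)$-cycle $Z$ in $N$ there is a $d$-chain $E$ in $N$ such that $Z-\partial E$ lies in $N\setminus\overline B_R$.*

*Proof.* We may assume $Z\ne0$. Choose $\eta>0$ with $u<-5\eta$ on $Z$. Let $\hat u$ be a mollification with $|\hat u-u|<\eta$ and $\nabla^2\hat u\in\mathcal H$ on $\overline B_{3R}$. Let $\chi$ be a smooth convex function on $B_{3R}$ that vanishes on $B_{2R}$ and tends to $+\infty$ at the boundary. By Sard's theorem there is a vector $b$ with $3R|b|<\eta$ such that
$$w=\hat u-\chi+\langle b,\cdot\rangle$$
has only nondegenerate critical points in $B_{3R}$. They have index at least $d$, because $\chi$ is convex. The superlevel sets of $w$ are compact, and $|w-u|<2\eta$ on $B_{2R}$.

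Take regular values $c_1\in(-3\eta,-2\eta)$ and $c_0<\min_{\overline B_{2R}}w$. The cycle $Z$ lies in $\{w<c_1\}$. Put $W=\{w<-2\eta\}$. By (3.1), $Z$ represents zero in $H_{d-1}(W,W\setminus\overline B_R)$. By excision it represents zero in
$$H_{d-1}\bigl(W\cap B_{2R},\,(W\cap B_{2R})\setminus\overline B_R\bigr).$$
Since $W\cap B_{2R}\subseteq N$, the result follows. ∎

**Proposition 3.2.** *Let $G$ be a $C^1$ map from an open ball to $\mathbb R^q$ with $\operatorname{rank}G'\le d$ everywhere, where $d\ge1$. Then $\int_ZG^*\omega=0$ for every $d$-cycle $Z$ in the ball and every smooth $d$-form $\omega$ on $\mathbb R^q$.*

*Proof.* Write $Z=\partial E$ with $E$ in the ball. Stokes' formula $\int_ZG^*\omega=\int_EG^*(\mathrm d\omega)$ holds for smooth maps, and passes to $G$ by $C^1$ approximation. The rank bound gives $G^*(\mathrm d\omega)=0$. ∎

## 4. Convergence of the Exterior Point Method at Degenerate Points

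We consider the problem
$$\text{(P)}\qquad\min f(x)\quad\text{s.t.}\quad g_i(x)\le0\ \ (i=1,\dots,m),\qquad h_j(x)=0\ \ (j=1,\dots,l),$$
where all functions are $C^{1,1}$ on $\mathbb R^n$. Let $a$ be feasible, and let $I(a)=\{i:g_i(a)=0\}$. Collect the functions $g_i$, $i\in I(a)$, and all the $h_j$ into a map $G:\mathbb R^n\to\mathbb R^q$. Put
$$\Phi=\ker G'(a),\qquad r=\limsup_{x\to a}\operatorname{rank}G'(x)-\operatorname{rank}G'(a).$$
For $y\in\mathbb R^q$, let $y^+$ be obtained by replacing each inequality component with its positive part. Thus $|G(x)^+|$ measures the constraint violation near $a$.

A pair $(\theta,\lambda)\in\mathbb R\times\mathbb R^q$ has the Lagrangian $L=\theta f+\langle\lambda,G\rangle$. It is a *Fritz John multiplier* if it is nonzero, $\nabla L(a)=0$, and both $\theta$ and the inequality components of $\lambda$ are nonnegative. It is a *Karush–Kuhn–Tucker (KKT) multiplier* if also $\theta=1$. For any pair we define
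$$\operatorname{ind}(\theta,\lambda)=\min\{\operatorname{ind}(M;\Phi):M\in\partial^2L(a)\}.$$
By Property 1, a KKT multiplier of index zero satisfies the second-order condition of [15], with the same matrices for all directions in $\Phi$.

We first state the general convergence theorem. Its proof is in Section 5.

**Theorem 4.1.** *Let $a$ be feasible, and let $x_k\to a$ with $y_k=G(x_k)\ne0$. Let $(\theta_k,\lambda_k)\to(\theta,\lambda)$ with $\theta_k>0$, and denote the Lagrangians by $L_k$ and $L$. Assume that there are a neighborhood $\mathcal N$ of $a$ and a constant $C>0$ such that, for every $k$,*
$$L_k(x)+\frac{C}{|y_k|}|G(x)-y_k|^2\ge L_k(x_k)\quad\text{whenever }x\in\mathcal N,\ |G(x)-y_k|\le|y_k|.\tag{4.1}$$
*Assume also that*
$$\theta>0\qquad\text{or}\qquad\liminf_{k\to\infty}\frac{\langle\lambda,y_k\rangle}{|y_k|}>0.\tag{4.2}$$
*Then $\nabla L(a)=0$ and $\operatorname{ind}(\theta,\lambda)\le(r-1)_+$.*

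We apply this to the method of [15], with one penalty parameter for both kinds of constraint. Fix $p\ge2$, let $0<\rho_k\uparrow\infty$, and put
$$\phi_k(x)=f(x)+\rho_k\Bigl(\sum_{i=1}^m\max\{g_i(x),0\}^p+\sum_{j=1}^l|h_j(x)|^p\Bigr).$$
If (P) is feasible and $\phi_1$ has compact sublevel sets, then global minimizers of the $\phi_k$ exist and form a bounded sequence with feasible cluster points; see the proof of [15, Theorem 4.2].

Near a feasible point $a$ we have $\phi_k=f+\rho_k\psi(G)$, where $\psi(y)=\sum_i|y_i^+|^p$. The *multiplier estimate* at $x_k$ is the unit vector
$$(\theta_k,\lambda_k)=\frac{(1,\ \rho_k\nabla\psi(y_k))}{|(1,\ \rho_k\nabla\psi(y_k))|},\qquad y_k=G(x_k).\tag{4.3}$$

**Theorem 4.2.** *Let $x_k$ be a local minimizer of $\phi_k$. Suppose that, along a subsequence, $x_k$ converges to a feasible point $a$ and $(\theta_k,\lambda_k)\to(\theta,\lambda)$.*

(i) *The pair $(\theta,\lambda)$ is a Fritz John multiplier, and $\operatorname{ind}(\theta,\lambda)\le r$.*

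(ii) *Suppose in addition that, along this subsequence, $x_k$ minimizes $\phi_k$ over a fixed neighborhood of $a$, and that*
$$|y_k|\le C_0|y_k^+|\tag{4.4}$$
*for some constant $C_0$ and all large $k$. Then $\operatorname{ind}(\theta,\lambda)\le(r-1)_+$.*

Condition (4.4) holds if no inequality is active at $a$. It also holds if $\lambda_i>0$ for all $i\in I(a)$, since then $y_k=y_k^+$ for large $k$. Under the Mangasarian–Fromovitz condition every Fritz John multiplier has $\theta>0$, so the limit can be scaled to a KKT multiplier.

*Proof.* We work along the subsequence, in a neighborhood on which the inactive constraints are negative. There is a constant $c_p$ such that $\nabla\psi$ has Lipschitz constant $2c_pt^{p-2}$ on the ball of radius $2t$. Hence, if $|y_k|\le t$ and $|G(x)-y_k|\le t$, then
$$\theta_k\bigl(\phi_k(x)-\phi_k(x_k)\bigr)\le L_k(x)-L_k(x_k)+c_p\theta_k\rho_kt^{p-2}|G(x)-y_k|^2.\tag{4.5}$$

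(i) Take $t=1$ and apply Proposition 2.1. We obtain $\nabla L_k(x_k)=0$ and a matrix $M_k\in\partial^2L_k(x_k)$ that is positive semidefinite on $\ker G'(x_k)$. Passing to the limit shows that $(\theta,\lambda)$ is a Fritz John multiplier.

For large $k$ the kernel contains a subspace of dimension $\dim\Phi-r$. Along a further subsequence these subspaces converge to a subspace $V\subseteq\Phi$, and $M_k\to M\in\partial^2L(a)$. Since $M$ is positive semidefinite on $V$, we have $\operatorname{ind}(M;\Phi)\le r$.

(ii) Suppose first that $y_k=0$ for infinitely many $k$. Then $(\theta,\lambda)=(1,0)$. Each of these $x_k$ minimizes $f$ over the feasible points of the fixed neighborhood, so they all have the value $f(a)$. Hence $a$ itself is a local minimizer of $\phi_k$ for such a $k$. Inequality (4.5), with $a$ in place of $x_k$, and Proposition 2.1 give $\operatorname{ind}(1,0)=0$.

Otherwise we may assume that $y_k\ne0$ for all $k$. Put $\tau_k=\theta_k\rho_k|y_k|^{p-1}$. By (4.4) there is $c>0$ with
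$$\frac{\langle\lambda_k,y_k\rangle}{|y_k|}=\frac{p\,\theta_k\rho_k\psi(y_k)}{|y_k|}\ge c\tau_k,\qquad\text{while}\qquad|\lambda_k|\le p\tau_k.$$
Since $|\lambda_k|\le1$, the sequence $\tau_k$ is bounded. Thus (4.5) with $t=|y_k|$ gives (4.1). If $\theta=0$, then $|\lambda_k|\to1$, and the two displayed inequalities give (4.2). Theorem 4.1 now applies. ∎

We next derive necessary conditions. A local minimizer $a$ is *calm* if, for some $\sigma\ge0$,
$$f(x)+\sigma|G(x)^+|\ge f(a)\qquad\text{for all }x\text{ near }a.\tag{4.6}$$
This holds whenever the constraints admit a local error bound [7, Proposition 2.4.3], and in particular under the Mangasarian–Fromovitz condition [14].

**Theorem 4.3.** *Let $a$ be a local minimizer of* (P).

(i) *If no inequality is active at $a$, there is a Fritz John multiplier of index at most $(r-1)_+$.*

(ii) *If $a$ is calm, there is a KKT multiplier of index at most $(r-1)_+$.*

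*In particular, if the Mangasarian–Fromovitz condition holds at $a$ and $r\le1$, then for some KKT multiplier a single matrix in $\partial^2L(a)$ is positive semidefinite on $\Phi$.*

*Proof.* Adding $|x-a|^4$ to the objective changes neither gradients nor generalized Hessians at $a$.

(i) Let $x_k$ minimize $f+|x-a|^4+k|G|^2$ on a small closed ball about $a$. The minimum is at most $f(a)$. Every cluster point $z$ is therefore feasible and satisfies $f(z)+|z-a|^4\le f(a)$. Hence $x_k\to a$, and Theorem 4.2(ii) applies.

(ii) For $0<\delta\le1$ put
$$f_\delta=f-\delta\sum_{i\in I(a)}g_i+|x-a|^4.$$
Let $x_k$ minimize $f_\delta+k|G^+|^2$ on a small closed ball on which (4.6) holds. Comparison with $a$ gives
$$k|y_k^+|^2+\delta|y_k-y_k^+|+|x_k-a|^4\le(\sigma+\sqrt q)\,|y_k^+|.$$
It follows that $k|y_k^+|\le\sigma+\sqrt q$, that $x_k\to a$, and that (4.4) holds.

Let $\lambda^\delta$ be a cluster point of $2ky_k^+$. By Theorem 4.2(ii), the function
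$$f-\delta\sum_{i\in I(a)}g_i+\langle\lambda^\delta,G\rangle$$
is stationary at $a$, and has a generalized Hessian there of index at most $(r-1)_+$ on $\Phi$. The vectors $\lambda^\delta$ have the required signs and are bounded independently of $\delta$. Let $\delta\downarrow0$ along a suitable sequence and use Property 2. ∎

We make no claim about the existence of such a multiplier at a general non-calm minimizer with active inequalities.

The following example shows that the bound is attained, even with the fewest constraints that allow a given value of $r$.

**Example 4.1.** Let $r\ge2$. The variable is $\xi=(x,A)$, where $x\in\mathbb R^r$ and $A$ is a skew-symmetric $r\times r$ matrix, with $|\xi|^2=|x|^2+\sum_{i<j}A_{ij}^2$. Consider
$$\min-|x|^2\quad\text{s.t.}\quad H(\xi):=Ax+\tfrac14|\xi|\,x=0.$$
The map $H$ is $C^{1,1}$. Its Jacobian vanishes at $0$ and has rank $r$ at $(x,0)$ for $x\ne0$. Since $\langle x,H(\xi)\rangle=\frac14|\xi||x|^2$, we have $4|H(\xi)|\ge|x|^2$. Thus the origin is a calm minimizer.

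Let $(\theta,b)$ be a Fritz John multiplier. If $b=0$, its index is $r$. Otherwise put $e=b/|b|$ and
$$V=\{(x,\ xe^T-ex^T):x\perp e\},\qquad\dim V=r-1.$$
On $V$ the quadratic form $\langle b,Ax\rangle$ equals $-\frac12|b||\xi|^2$. Direct differentiation shows that the Hessian of $|\xi|\langle b,x\rangle$ has norm at most $3|b|$. Hence every $M\in\partial^2L(0)$ satisfies
$$\langle M\xi,\xi\rangle\le-|b||\xi|^2+\tfrac34|b||\xi|^2<0\qquad(0\ne\xi\in V).$$
Every multiplier therefore has index at least $r-1$.

For a version satisfying the Mangasarian–Fromovitz condition, let $b_0,\dots,b_r$ be the vertices of a simplex containing the ball of radius $4$ in $\mathbb R^r$. Minimize $t-|x|^2$ subject to $\langle b_i,H(\xi)\rangle\le t$ for $i=0,\dots,r$. The origin is a minimizer, the rank rises from $1$ to $r+1$, and $\Phi=\{t=0\}$. The preceding calculation applies with $b=\sum_i\lambda_ib_i$.

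The last two examples show that neither hypothesis of Theorem 4.2(ii) can be omitted. In both, $p=2$, $a=0$ and $r=1$.

**Example 4.2.** Minimize $-x_2^2-3x_1^2x_2+\frac14x_1^4$ subject to $x_1x_2=0$. With $x_1=\sqrt{S/\rho_k}$ and $x_2=T/\rho_k$ we have
$$\rho_k^2\phi_k=(S-1)T^2-3ST+\tfrac14S^2.$$
The point $(S,T)=(4,2)$ is critical, with positive definite Hessian $\left(\begin{smallmatrix}1/2&1\\1&6\end{smallmatrix}\right)$. Thus $(2\rho_k^{-1/2},2\rho_k^{-1})$ is a strict local minimizer of $\phi_k$. The estimates (4.3) tend to $(1,0)$, which has index $1$. Local minimization alone therefore gives no more than Theorem 4.2(i).

**Example 4.3.** Minimize $-x_1^2-x_2^2$ subject to $x_1\le0$, $x_1^2-x_2^2=0$ and $2x_1x_2=0$. Here
$$\phi_k=-|x|^2+\rho_k|x|^4+\rho_k\max\{x_1,0\}^2.$$
The points $(-(2\rho_k)^{-1/2},0)$ are global minimizers, but (4.4) fails along them. The limiting Lagrangian is a positive multiple of $-x_2^2$, which has index $1$ on $\Phi=\{x_1=0\}$.

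## 5. Appendix: Proof of Theorem 4.1

We may assume that $a=0$ and $f(0)=0$. If $\theta>0$, we divide $L_k$ by $\theta_k$ and enlarge $C$, so that $\theta_k=\theta=1$. By (4.1), $\nabla L_k(x_k)=0$ for large $k$, and hence $\nabla L(0)=0$.

Put
$$J=G'(0),\qquad s=\max\{r,1\},\qquad d=\operatorname{rank}J+s.$$
Then $\operatorname{rank}G'\le d$ near $0$. Throughout this section we suppose, for a contradiction, that
$$\operatorname{ind}(M;\Phi)\ge s\qquad\text{for every }M\in\partial^2L(0).\tag{5.1}$$

If $M$ is negative definite on an $s$-dimensional subspace $V\subseteq\Phi$, then $M-2\beta J^TJ$ is negative definite on $V\oplus\Phi^\perp$ for large $\beta$. The sets of $M$ for which $M-2\beta J^TJ$ has index at least $d$ are open and increase with $\beta$. By compactness, one $\beta>0$ serves for all $M\in\partial^2L(0)$.

Put $\mathcal H_0=\partial^2L(0)-2\beta J^TJ$. Choose $\varepsilon>0$ so that the closed $4\varepsilon$-neighborhood $\mathcal H$ of $\mathcal H_0$, among symmetric matrices, consists of matrices of index at least $d$. The set $\mathcal H$ is compact and convex.

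Write $e_k=L_k(x_k)$ and define
$$u_k=L_k-e_k-\beta|G-y_k|^2+\varepsilon|x-x_k|^2,\qquad u=L-\beta|G|^2+\varepsilon|x|^2.$$
Then $u_k\to u$ uniformly on bounded sets.

Call a point *regular* if $\nabla f$ and $G'$ are differentiable there. Almost every point is regular. By upper semicontinuity of $\partial^2L$, we can fix a small $R>0$ and discard finitely many indices so that:

- $B_{4R}\subseteq\mathcal N$, $\operatorname{rank}G'\le d$ on $B_{4R}$, and $x_k\in B_R$;
- $\nabla L$ and $G'$ have a common Lipschitz constant $K$ on $B_{4R}$;
- at regular points of $B_{4R}$, the Hessians of $u$ and of every $u_k$ lie within $3\varepsilon$ of $\mathcal H_0$.

Define the compact sets
$$S_k=\{x\in\overline B_{2R}:u_k(x)\le0\},\qquad F_k=\{x\in\overline B_{3R}:G(x)=y_k\}.$$
Since $\theta_k>0$, condition (4.1) gives $f\ge f(x_k)$ on $F_k$. Consequently
$$L\ge L(x_k)\quad\text{and}\quad L_j\ge L_j(x_k)\qquad\text{on }F_k,\text{ for all }j,k.\tag{5.2}$$

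The first lemma separates the sets belonging to different iterates.

**Lemma 5.1.** *There is a subsequence along which either $S_j\cap F_k=\emptyset$ for all $j<k$, or $F_j\cap S_k=\emptyset$ for all $j<k$.*

*Proof.* Suppose that $e_j<-\beta|y_j|^2$ for infinitely many $j$. For such a $j$, (5.2) gives
$$u_j\ge L_j(x_k)-e_j-\beta|y_k-y_j|^2\qquad\text{on }F_k.$$
As $k\to\infty$, the right side tends to $-e_j-\beta|y_j|^2>0$. Thus $S_j\cap F_k=\emptyset$ for large $k$, and an inductive choice gives the first alternative.

We may now assume that $e_j\ge-\beta t_j^2$ for all $j$, where $t_j=|y_j|$. We claim that
$$u>0\ \text{ on }F_j\qquad\text{for all large }j.\tag{5.3}$$
This gives the second alternative: for each such $j$, uniform convergence implies that $u_k>0$ on $F_j$ for large $k$.

If $\theta=0$, then $u\ge\langle\lambda,y_j\rangle-\beta t_j^2$ on $F_j$, and (5.3) follows from (4.2).

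Let $\theta=1$, and suppose that along a subsequence there are $z_j\in F_j$ with $u(z_j)\le0$. Since $L_j-L=\langle\lambda_j-\lambda,G\rangle$, we have
$$-\beta t_j^2\le e_j\le L_j(z_j)=L(z_j)+o(t_j)\le\beta t_j^2-\varepsilon|z_j|^2+o(t_j).$$
Therefore
$$e_j=o(t_j),\qquad|z_j|^2=o(t_j).\tag{5.4}$$

Fix $\tau>0$ so small that $2K\tau^2\le1$ and $4CK^2\tau^2<\varepsilon$. Since $\Phi$ has codimension less than $d$, every matrix in $\mathcal H$ has a negative direction in $\Phi$. By Property 3, the mollifications of $u$ attain their minimum over a small closed ball in $\Phi$ on its boundary. The same is then true of $u$. Hence there are $v_j\in\Phi$ with
$$|v_j|=\tau\sqrt{t_j},\qquad u(v_j)\le u(0)=0.$$
As $|G(v_j)|\le K|v_j|^2$, this yields $L(v_j)\le-\varepsilon\tau^2t_j+o(t_j)$.

Put $w_j=z_j+v_j$. Since $Jv_j=0$, for large $j$ we have
$$|G(w_j)-y_j|\le K(|z_j|+|v_j|)|v_j|\le2K\tau^2t_j\le t_j.$$
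Using this estimate, (5.4) and $|\nabla L(x)|\le K|x|$, we obtain
$$L_j(w_j)=L(w_j)+o(t_j)=L(v_j)+o(t_j).$$
Condition (4.1) at $w_j$ now gives
$$e_j\le-\tau^2(\varepsilon-4CK^2\tau^2)\,t_j+o(t_j),$$
contrary to (5.4). This proves (5.3). ∎

The second lemma attaches a chain and a differential form to each iterate.

**Lemma 5.2.** *Fix $k$, an open set $O\supseteq S_k$, and an open set $V\ni y_k$. There are a $d$-chain $D$ in $O\cap B_{2R}$, with $\partial D$ outside $\overline B_R$, and a smooth $d$-form $\omega$ with compact support in $V$, such that $\int_DG^*\omega\ne0$.*

*Proof.* Put $\kappa=C/|y_k|$ and
$$\Psi=L_k+\kappa|G-y_k|^2,\qquad X=\{x\in\overline B_{3R}:|G(x)-y_k|\le|y_k|\}.$$
The set $X$ is a compact neighborhood of $x_k$, and $x_k$ minimizes $\Psi$ on it.

We first move to a regular point. For $c$ near $x_k$, let $z$ minimize $\Psi+\varepsilon|\cdot-c|^2$ on $X$. Then $|z-c|\le|x_k-c|$, so $z$ is interior to $X$ and
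$$c=z+\frac1{2\varepsilon}\nabla\Psi(z).$$
The right side is a Lipschitz function of $z$, and so maps the nonregular points to a null set. We can therefore take $c$ arbitrarily close to $x_k$ with $z$ regular.

Put $y=G(z)$ and
$$\tilde u(x)=\Psi(x)-\Psi(z)+\varepsilon\bigl(|x-c|^2-|z-c|^2\bigr)-(\kappa+\beta)|G(x)-y|^2.$$
Then $\tilde u(z)=0$, and
$$\tilde u+(\kappa+\beta)|G-y|^2\ge0\qquad\text{on }X.\tag{5.5}$$
The difference $\tilde u-u_k$ is an affine function of $(x,G(x))$ whose coefficients tend to zero as $c\to x_k$. We fix $c$ so close to $x_k$ that:

- $z\in B_R$, $y\in V$ and $|y-y_k|\le|y_k|$;
- $\nabla^2\tilde u\in\mathcal H$ at regular points of $B_{4R}$;
- $\{x\in\overline B_{2R}:\tilde u(x)\le0\}\subseteq O$.

Let $W$ be a $d$-dimensional subspace on which $\nabla^2\tilde u(z)$ is negative definite. By (5.5), $\nabla\tilde u(z)=0$, and the matrix
$$\nabla^2\tilde u(z)+2(\kappa+\beta)G'(z)^TG'(z)$$
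is positive semidefinite. Hence $G'(z)$ is injective on $W$.

Choose a small $d$-simplex $\Delta\subset(z+W)\cap B_R$, with $z$ in its relative interior, such that $\tilde u<0$ on $\Delta\setminus\{z\}$. By Proposition 3.1 there is a chain $E$ in $B_{2R}\cap\{\tilde u<0\}$ such that $D=\Delta-E$ has its boundary outside $\overline B_R$. The chain $D$ lies in $O$.

By (5.5), $\tilde u\ge0$ at every point of $B_{2R}$ where $G=y$. Thus $G$ omits the value $y$ on $E$, and takes it on $\Delta$ only at $z$.

Choose a linear map $P:\mathbb R^q\to\mathbb R^d$ for which $PG'(z)|_W$ is invertible. Put
$$\omega=\zeta\,P^*(\mathrm dt_1\wedge\dots\wedge\mathrm dt_d),$$
where $\zeta\ge0$ is smooth, $\zeta(y)>0$, and the support of $\zeta$ is a sufficiently small ball about $y$ contained in $V$. Then $G^*\omega$ vanishes on $E$. On $\Delta$ it is supported so close to $z$ that $\det(PG'|_W)$ is nonzero and has constant sign there. Therefore
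$$\int_DG^*\omega=\int_\Delta\zeta(G)\det(PG'|_W)\ne0.\qquad∎$$

*Proof of Theorem 4.1.* On the compact set $\{x:R\le|x|\le2R,\ u(x)\le0\}$ we have $L-\beta|G|^2\le-\varepsilon R^2$. Cover this set by a finite union $U$ of open balls with
$$\overline U\subseteq\{x\in B_{3R}:L(x)-\beta|G(x)|^2<-\varepsilon R^2/2\}.$$
A finite union of convex open sets has finite-dimensional homology, by induction with the Mayer–Vietoris sequence. Put $b=\dim H_{d-1}(U)$.

For all large $k$,
$$S_k\subseteq B_R\cup U,\qquad F_k\cap\overline U=\emptyset.\tag{5.6}$$
The first relation follows from $u_k\to u$. The second follows from (5.2), because on $F_k$ we have $L-\beta|G|^2\ge L(x_k)-\beta|y_k|^2\to0$.

By Lemma 5.1 we can choose $b+1$ indices satisfying (5.6) and relabel them $0,\dots,b$, in increasing or decreasing order, so that
$$S_i\cap F_j=\emptyset\qquad(i<j).$$
Choose an open ball $V_j$ about $y_j$ whose closure misses the compact sets $G(\overline U)$ and $G(S_i)$, $i<j$. The open set
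$$O_i=(B_R\cup U)\setminus\bigcup_{j>i}G^{-1}(\overline V_j)$$
contains $S_i$. Apply Lemma 5.2 with $O_i$ and $V_i$ to obtain $D_i$ and $\omega_i$, and put
$$T_{ij}=\int_{D_i}G^*\omega_j\qquad(0\le i,j\le b).$$
We have $T_{ii}\ne0$, and $T_{ij}=0$ for $i<j$. Hence the matrix $T$ is invertible.

On the other hand, the $b+1$ cycles $\partial D_i$ lie in $U$. There are therefore numbers $c_i$, not all zero, and a $d$-chain $E$ in $U$ with $\sum_ic_i\partial D_i=\partial E$. The chain $\sum_ic_iD_i-E$ is a cycle in $B_{3R}$, and every form $G^*\omega_j$ vanishes on $U$. Proposition 3.2 gives
$$\sum_ic_iT_{ij}=0\qquad(j=0,\dots,b),$$
which contradicts the invertibility of $T$. Thus (5.1) is false, and some $M\in\partial^2L(0)$ satisfies $\operatorname{ind}(M;\Phi)\le s-1=(r-1)_+$. ∎

## References

1. A. A. Agrachev, Topology of quadratic maps and Hessians of smooth maps, *J. Soviet Math.* **49** (1990), 990–1013.
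2. D. T. V. An and N. V. Tuyen, On second-order optimality conditions for $C^{1,1}$ optimization problems via Lagrangian functions, arXiv:2412.19557.
3. R. Andreani, J. M. Martínez, and M. L. Schuverdt, On second-order optimality conditions for nonlinear programming, *Optimization* **56** (2007), 529–542.
4. A. V. Arutyunov, "Optimality Conditions: Abnormal and Degenerate Problems," Kluwer, Dordrecht, 2000.
5. A. V. Arutyunov, D. Y. Karamzin, and F. L. Pereira, Necessary optimality conditions for problems with equality and inequality constraints: abnormal case, *J. Optim. Theory Appl.* **140** (2009), 391–408.
6. R. Behling, G. Haeser, A. Ramos, and D. S. Viana, On a conjecture in second-order optimality conditions, *J. Optim. Theory Appl.* **176** (2018), 625–633.
7. F. H. Clarke, "Optimization and Nonsmooth Analysis," Wiley, New York, 1983.
8. J.-B. Hiriart-Urruty, J.-J. Strodiot, and V. H. Nguyen, Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data, *Appl. Math. Optim.* **11** (1984), 43–56.
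9. R. Jensen, The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations, *Arch. Rational Mech. Anal.* **101** (1988), 1–27.
10. J. M. Lee, "Introduction to Smooth Manifolds," 2nd ed., Springer, New York, 2013.
11. W. F. Mascarenhas, A simple canonical form for nonlinear programming problems and its use, *J. Optim. Theory Appl.* **181** (2019), 456–469.
12. E. J. McShane, The Lagrange multiplier rule, *Amer. Math. Monthly* **80** (1973), 922–925.
13. J. Milnor, "Morse Theory," Princeton Univ. Press, Princeton, NJ, 1963.
14. S. M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, *SIAM J. Numer. Anal.* **13** (1976), 497–513.
15. X. Q. Yang, An exterior point method for computing points that satisfy second-order necessary conditions for a $C^{1,1}$ optimization problem, *J. Math. Anal. Appl.* **187** (1994), 118–133.
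16. Y. Yuan, On a subproblem of trust region algorithms for constrained optimization, *Math. Programming* **47** (1990), 53–63.
17. Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming, preprint, arXiv:2612.11373, 2026.
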